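# Coherence 1/log N Is the Scale at Which a Balanced Softmax Layer of Proportional Width Can Beat a Random One

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer with $N$ tokens and embedding dimension $d\ll N$ cannot output every distribution. Basri and Jacobs found that trained output matrices can set the probabilities of $m$ random tokens about as often as Gaussian matrices can, although much better matrices exist. We determine how far from orthogonal the tokens must be before a matrix can do better. We assume that $d/N\to\delta\in(0,1)$ and that the matrix is *balanced*, meaning that its whitened token vectors have asymptotically equal lengths. If all cosines between these vectors are $o(1/\log N)$, the threshold for $m/N$ is exactly the Gaussian one. With cosines of size at most $1/\log N$, we construct balanced matrices whose threshold, $\delta/(2-\delta)$, is the best that any matrix can have. For small $\delta$ this is about $\log(1/\delta)$ times the Gaussian value. The results are asymptotic and place no bound on the size of the embeddings.

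## 1 Introduction

The output projection matrix (OPM) of a language model maps a $d$-dimensional embedding to $N$ logits. The resulting restriction on next-token distributions is the *softmax bottleneck* [1]. Basri and Jacobs [2] proposed measuring it by the number $m$ of tokens whose probabilities can be set at will.

Their results leave a large gap. At the size of GPT-2, a Gaussian matrix handles about 95 random tokens, while the best matrix can put any 383 tokens on top. The trained matrix also handles about 95. Token vectors are often pictured as nearly orthogonal, so we ask whether near-orthogonality is what ties a matrix to the random value. If it is, how much correlation is needed to escape, and how much can then be gained?

We answer these questions for balanced matrices with $d/N\to\delta\in(0,1)$. Let $\mu$ be the *coherence*, the largest absolute cosine between two whitened token vectors.

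- If $\mu=o(1/\log N)$, the threshold for a random set of tokens is the Gaussian one (Proposition 1). The matrix needs no randomness or symmetry.
- Coherence $\mu\le 1/\log N$ suffices to reach the best threshold of *any* matrix (Proposition 3). Coherence $O(1/\log N)$ also allows failure at any prescribed density $m/N$ (Proposition 4).
- If *every* set of $m$ tokens must be handled, a matrix with $\mu\to0$ cannot exceed the Gaussian threshold for random sets (Proposition 2).

The whole gap between random and optimal matrices therefore opens at a single scale, at which all cosines still tend to zero. The mechanism is an avalanche. A random set misses a few prescribed groups of order $\log N$ tokens. These groups give control of one small block of the vocabulary, and each controlled block gives control of the next.

## 2 Prior Work

[3] studies whether every single token can be made the most likely one. [2, 4, 5] show that dimension about $2m$ is necessary and sufficient to select every set of $m$ tokens, and [6] studies the margin with which this can be done.

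Geometrically, we are asking whether a random set of vertices spans a face of a polytope. [7, 8] found the threshold for Gaussian matrices, which we use in the form given in [9]. [10] proves universality of such thresholds for independent entries, and [11] observed it numerically for deterministic frames. [12, 13] prove universality for regularized regression and for first-order methods, with matrices whose relevant entries are at most $N^{-1/2+o(1)}$.

The closest work to Proposition 1 is [14]. It gives a fourth-power condition on the row-space projection under which deterministic frames, including equiangular tight frames, have the Gaussian threshold for basis pursuit. That deterministic matrices can have a Gaussian threshold is thus known. Our contribution is the exact order of coherence at which this stops being forced, and the jump to the optimum there. Coherence of order $1/\log N$ also appears in [15], as a condition for recovery at sparsity of order $d/\log N$.

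Our proofs borrow several ideas. We use a message-passing iteration in the style of [16], with the divergence-free nonlinearities of [17] and the orthogonal increments of [18]. We analyze it with the Gaussian calculus of [19, 20]. Removing large coordinates by repeated truncation goes back at least to [21]. A seed that starts a wave is the idea behind spatial coupling [22, 23], where it is used to help iterative decoders.

## 3 Preliminaries

Let $A$ be the $N\times d$ OPM. Softmax ignores constant shifts, so the possible outputs are $\mathrm{softmax}(y)$ for $y$ in
$$V=\{A\mathbf x+c\mathbf 1:\mathbf x\in\mathbb R^d,\ c\in\mathbb R\}.$$

We call a nonempty $S\subsetneq[N]$ **specifiable** if every list of positive probabilities on $S$ with sum less than one occurs in some output. When the remaining mass is smaller than each of these probabilities, $S$ is the set of most likely tokens.

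**Lemma 1.** *The following are equivalent.*

1. *$S$ is specifiable.*
2. *No nonzero $w\in V^\perp$ is nonnegative outside $S$.*
3. *The restriction $V\to\mathbb R^S$ is onto, and some $y\in V$ is zero on $S$ and negative outside $S$.*

*Proof.* Suppose $w$ violates (2). Every output $\pi$ satisfies $\sum_iw_i\log\pi_i=0$. If $w$ vanishes outside $S$, this constrains the probabilities on $S$. Otherwise the identity fails when those probabilities approach $1/|S|$. So (1) implies (2).

Assume (2). No nonzero $w\in V^\perp$ is supported on $S$, so the restriction is onto. If $y$ did not exist, Gordan's alternative would give a nonzero $w'\ge0$ on $S^c$ orthogonal to every $y\in V$ that vanishes on $S$. This $w'$ extends to an element of $V^\perp$, contradicting (2).

Assume (3), and choose $y'\in V$ equal on $S$ to the desired log probabilities. Then $\mathrm{softmax}(y'+sy)$ has the desired ratios on $S$. Its mass on $S$ takes every value in $(0,1)$ as $s$ ranges over $\mathbb R$. ∎

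Let $P$ be the orthogonal projection onto $V$. Then $P_{ij}-1/N$ is the inner product of rows $i$ and $j$ of $A$ after centering and whitening. We consider sequences with $N\to\infty$ and $d/N\to\delta\in(0,1)$. A sequence is **balanced** if $\max_i|P_{ii}-\delta|\to0$, and its **coherence** is
$$\mu=\max_{i\ne j}\frac{|P_{ij}|}{\sqrt{P_{ii}P_{jj}}}.$$

Let $S$ be a uniformly random set of $m$ tokens, with $m/N\to p\in(0,1)$. The sequence has **threshold** $p^*$ if the probability that $S$ is specifiable tends to one for $p<p^*$ and to zero for $p>p^*$. We write w.h.p. for "with probability tending to one."

With $Z$ standard normal, define
$$\Delta(p)=\min_{\tau\in\mathbb R}\left[p(1+\tau^2)+(1-p)\,\mathbb E(Z-\tau)_+^2\right].\tag{1}$$
This function increases continuously from 0 to 1, and $\Delta(p)\ge p$. Gaussian matrices have threshold $p_G(\delta)=\Delta^{-1}(\delta)$, and $p_G(\delta)\sim\delta/(2\log(1/\delta))$ as $\delta\to0$ [8, 9].

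We write $|\cdot|$ for the Euclidean norm and $\mathrm{dist}_2,\mathrm{dist}_\infty$ for the $\ell_2$ and $\ell_\infty$ distances. The letters $C,c$ denote positive constants independent of $N$. For a Lipschitz function $F$ of a standard Gaussian vector and $q\ge2$, we use the Poincaré inequality [24]
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.\tag{2}$$

## 4 Matrices Below the Critical Coherence

Our first result says that below the scale $1/\log N$, all balanced matrices have the same threshold.

**Proposition 1.** *Every balanced sequence with $d/N\to\delta\in(0,1)$ and $\mu\log N\to0$ has threshold $p_G(\delta)$.*

If the set of tokens may be chosen adversarially, the upper bound needs no rate.

**Proposition 2.** *Consider a balanced sequence with $d/N\to\delta\in(0,1)$ and $\mu\to0$. If $m/N\to p\in(p_G(\delta),1)$, then for all large $N$ some set of $m$ tokens is not specifiable.*

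We prove both by constructing the vector $y$ or $w$ of Lemma 1. To treat $V$ and $V^\perp$ together, call a sequence of subspaces **$\delta$-flat** if its projections satisfy $\max_{i,j}|P_{ij}-\delta 1_{i=j}|\to0$. Call it **strongly $\delta$-flat** if also $\max_{i\neq j}|P_{ij}|\log N\to0$. Orthogonal complements have the same properties with $1-\delta$ in place of $\delta$.

### 4.1 Removing small errors

A random error that is small at each token may still be large somewhere. The next lemma removes these large values by adding a vector from the subspace. It is the only source of the scale $1/\log N$. Write $\mathrm{soft}_\eta(x)=\mathrm{sign}(x)(|x|-\eta)_+$, applied coordinatewise.

**Lemma 2.** *Let the projection onto $U\subset\mathbb R^N$, $N\ge8$, satisfy $P_{ii}\ge\delta_0>0$ and $|P_{ij}|\le\nu$ for $i\ne j$, where $0<\nu\le1/\log N$. There are $\sigma_0,C>0$, depending only on $\delta_0$, with the following property. If $e\in\mathbb R^N$ is a centered 1-Lipschitz function of a standard Gaussian vector and $\max_i\|e_i\|_{L^6}\le\sigma\le\sigma_0$, then*
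$$\mathbb E\,\mathrm{dist}_\infty(e,U)\le C\sqrt\sigma+C(\nu\log N)^{1/4}.$$

*Proof.* For $\eta>0$ put $v=\mathrm{soft}_\eta(e)-\mathbb E\,\mathrm{soft}_\eta(e)$. This vector is centered and 1-Lipschitz, and $\|e-v\|_\infty\le2\eta$.

Let $b$ be deterministic with $|b|\le1$ and $\|b\|_\infty\le\nu$. With $\chi(x)=\min\{1,(2|x|/\eta-1)_+\}$, we have almost everywhere
$$|\nabla\langle b,v\rangle|\le\Big(\sum_jb_j^2\chi(e_j)^2\Big)^{1/2}.$$
The right side is $(2\nu/\eta)$-Lipschitz, and its mean is at most $(2\sigma/\eta)^3$ by Markov's inequality. Two applications of (2) give
$$\|\langle b,v\rangle\|_{L^q}\le C\sqrt q\left[(\sigma/\eta)^3+\sqrt q\,\nu/\eta\right].\tag{3}$$

Suppose first that $\sigma>\sqrt\nu$. Take $\eta=\sqrt\sigma$ and $e'=(I-P)v$. Then $e'$ is centered and still 1-Lipschitz, and
$$\mathrm{dist}_\infty(e,U)\le2\sqrt\sigma+\mathrm{dist}_\infty(e',U).$$
We have $|\mathbb E\,\mathrm{soft}_\eta(e_i)|\le\sigma^6/\eta^5$. Applying (3) to the off-diagonal part of row $i$ of $P$ gives
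$$\|e_i'\|_{L^6}\le(1-\delta_0)\sigma+C\sigma^{3/2}\le(1-\delta_0/2)\sigma,$$
provided $\sigma_0$ is small. We repeat this step until $\sigma\le\sqrt\nu$. The costs form a geometric series whose sum is at most $C$ times the initial $\sqrt\sigma$.

Now suppose $\sigma\le\sqrt\nu$. Put $\kappa=\nu\log N$ and take $\eta=\kappa^{1/4}$. The vector $v-P\,\mathrm{diag}(1/P_{jj})\,v$ differs from $v$ by an element of $U$. Its $i$th coordinate is $-\sum_{j\ne i}P_{ij}v_j/P_{jj}$. By (3) with $q=\log N$, its expected $\ell_\infty$ norm is at most
$$C\left[\sqrt{\log N}\,\nu^{3/2}/\eta^3+\kappa/\eta\right]\le C\kappa^{3/4}.$$
Adding the cost $2\eta$ proves the lemma. ∎

### 4.2 Meeting the constraints approximately

Each token receives an independent standard Gaussian label $\xi_i$, which will determine whether it lies in $S$. The following lemma provides vectors that look, at each token, like further independent Gaussians. It is proved in Appendix A.

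**Lemma 3.** *Fix $k$, $T$ and $K\ge2$. For $0\le t\le T$, let $h_t(\xi,z_1,\dots,z_t)$, with $\xi\in\mathbb R^k$, be smooth with gradient and Hessian bounded by $K$. Suppose that, for standard Gaussian arguments,*
$$\mathbb Eh_t=0,\qquad\mathbb Eh_sh_t=1_{s=t},\qquad\mathbb E\,\partial_{z_s}h_t=0.$$
*Let $\Psi$ be deterministic $N\times N$ matrices with $\|\Psi\|\le K$, such that the entries of $\Psi$ and $\Psi\Psi^\top-I$ tend to zero uniformly.*

*Then there are centered vectors $g^0,\dots,g^T\in\mathbb R^N$, which are functions of a standard Gaussian vector $\omega$ containing $\xi_1,\dots,\xi_N$, with the following properties. Put $z^{t+1}=\Psi g^t$ and $x_i=(\xi_i,z_i^1,\dots,z_i^{T+1})$.*

1. *The $g^t$ and $z^t$ are $(K2^T)^{C(T+1)}$-Lipschitz in $\omega$, with $C$ absolute.*
2. *$\max_i\|g_i^t-h_t(x_i)\|_{L^2}\to0$.*
3. *The law of $x_i$ tends to the standard Gaussian law, uniformly in $i$.*

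We describe constraints by a function $Y(u,\xi)$, where $u\in\mathbb R$ and $\xi\in\mathbb R^2$. Call it **$\delta$-admissible** if it is smooth, it and its first two derivatives are bounded, and for independent standard Gaussians $Z,\xi$,
$$\mathbb EY(Z,\xi)=0,\qquad\big(\mathbb E\,ZY(Z,\xi)\big)^2>(1-\delta)\,\mathbb EY(Z,\xi)^2.\tag{4}$$

**Lemma 4.** *Let $U$ be $\delta$-flat and $Y$ be $\delta$-admissible. There is a random vector $y^0$, with $y_i^0$ in the closure of the interval $Y(\mathbb R,\xi_i)$ for every $i$, such that $\mathbb E\,\mathrm{dist}_2(y^0,U)^2=o(N)$. If $U$ is strongly $\delta$-flat, we can also ensure that $\mathbb E\,\mathrm{dist}_\infty(y^0,U)\to0$.*

*Proof.* By scaling $Y$, and replacing $u$ with $-u$ if necessary, assume that $\mathbb E\,ZY=1$. Put
$$\lambda=\sqrt{\frac\delta{1-\delta}},\qquad\Psi=\frac{P-\delta I}{\sqrt{\delta(1-\delta)}},\qquad f(u,\xi)=\frac{Y(u,\xi)-u}\lambda.$$
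Since $\Psi^2-I$ is a fixed multiple of $\Psi$, the matrix hypotheses of Lemma 3 hold. The range of $\Psi+\lambda I$ is $U$. Also $\mathbb Ef=\mathbb E\,\partial_uf=0$, and (4) says that $\rho=\mathbb Ef^2<1$.

Define
$$f_q(u,\xi)=\mathbb E_Zf(u+\sqrt{1-q}\,Z,\xi),\qquad\psi(q)=\mathbb Ef_q(\sqrt q\,Z,\xi)^2.$$
The Hermite expansion in $u$ shows that $\psi$ is a power series with nonnegative coefficients, and $\psi(1)=\rho$. The sequence $q_0=0$, $q_{t+1}=\psi(q_t)$ therefore increases to some $q_*\le\rho$. Convexity gives $\psi'(q_*)\le(\rho-q_*)/(1-q_*)\le\rho$. Hence $a_t=\sqrt{q_t-q_{t-1}}$ satisfies $a_t^2\le\rho^t$.

Fix a small $\eta>0$, and let $T\ge0$ be the first index with $a_{T+1}\le\eta$. Then $T\le C\log(1/\eta)$. Here and in the rest of the proof, constants do not depend on $\eta$. Put
$$u_t=\sum_{s\le t}a_sz_s,\qquad F_t=f_{q_t}(u_t,\xi),\qquad F_{-1}=0.$$
For Gaussian arguments, $F_t$ is a martingale with $\mathbb EF_t^2=q_{t+1}$ and $\mathbb E\,\partial_{z_s}F_t=0$. Add one more label coordinate $\xi'$, and set
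$$h_t=\frac{F_t-F_{t-1}}{a_{t+1}}\quad(t<T),\qquad h_T=\frac{F_T-F_{T-1}}\eta+\beta\xi',\qquad\beta^2=1-\frac{a_{T+1}^2}{\eta^2}.$$
These functions satisfy the hypotheses of Lemma 3 with $K=C/\eta$.

Evaluate $u_T$ and $F_T$ at the resulting $x_i$, and define
$$y_i^0=u_T(x_i)+\lambda F_T(x_i)=\mathbb E_ZY\big(u_T(x_i)+\sqrt{1-q_T}\,Z,\xi_i\big).$$
This lies in the required interval. We compare $y^0$ with
$$y^1=(\Psi+\lambda I)\Big(\sum_{t<T}a_{t+1}g^t+\eta g^T\Big)\in U.$$
By Lemma 3, the error $e=y^1-y^0$ satisfies $e_i=\eta(z_i^{T+1}+\lambda\beta\xi_i')+o(1)$ in $L^2$, uniformly in $i$. Thus $\limsup_N\mathbb E|e|^2/N\le C\eta^2$.

The vector $e$ is $L$-Lipschitz with $L=\exp(C\log^2(1/\eta))$. Its coordinates have bounded moments and are asymptotically Gaussian with variance at most $C\eta^2$. So $v=\mathrm{soft}_{\sqrt\eta}(e)$ satisfies
$$\max_i\|v_i\|_{L^6}\le C\exp(-c/\eta)+o(1).$$
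If $U$ is strongly flat, Lemma 2 applied to $(v-\mathbb Ev)/L$ yields
$$\limsup_N\mathbb E\,\mathrm{dist}_\infty(y^0,U)\le\sqrt\eta+C\sqrt L\,\exp(-c/(2\eta)).$$
This tends to zero with $\eta$. We finish by letting $\eta\to0$ sufficiently slowly with $N$. ∎

### 4.3 Meeting the constraints exactly

Lemma 1 asks for exact equalities on $S$. The next lemma lets us correct small errors on a random set without disturbing the other logits much.

**Lemma 5.** *Let $U$ be strongly $\delta$-flat, and let $E$ contain each token independently with probability $p<\delta$. Let $K_N\to\infty$. Then w.h.p. every $r\in\mathbb R^E$ extends to some $y\in U$ with $\|y\|_\infty\le K_N\|r\|_\infty$.*

*Proof.* Write the two label coordinates as $(\xi,\gamma)$. Choose $p<p'<p''<\delta$. Let $\chi(\xi)\in[0,1]$ be smooth, equal to one on a half-line of probability $p'$, and zero outside a half-line of probability $p''$. Put
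$$Y=\chi(\xi)\tanh\gamma+(1-\chi(\xi))R^2\tanh(u/R).$$
As $R\to\infty$, $Y/R\to(1-\chi)Z$ in $L^2$. Since $(\mathbb E(1-\chi))^2/\mathbb E(1-\chi)^2\ge1-p''$, the function $Y$ is $\delta$-admissible for a large fixed $R$.

Let $F$ be the set of tokens whose $\xi_i$ lies in the first half-line. Lemma 4 gives a bounded $y^0$ that equals $\tanh\gamma_i$ on $F$, with $\mathbb E\,\mathrm{dist}_\infty(y^0,U)\le\epsilon_N$ for some positive $\epsilon_N\to0$. For $w\in U^\perp$,
$$\Big|\sum_{i\in F}w_i\tanh\gamma_i\Big|\le\mathrm{dist}_\infty(y^0,U)\|w\|_1+C\|w_{F^c}\|_1.$$
The supremum of the left side over
$$\mathcal W=\{w\in U^\perp:\epsilon_N\|w\|_1+\|w_{F^c}\|_1\le1\}$$
therefore has bounded expectation. The set $\mathcal W$ is independent of the $\gamma_i$. By Jensen's inequality, the expectation remains bounded when the $\tanh\gamma_i$ are replaced by independent signs.

Generate $E$ by deleting each element of $F$ independently with probability $\alpha=1-p/p'$. Symmetrization and the contraction principle [25, Lemma 6.3 and Theorem 4.12] bound the expectation of
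$$\Xi=\sup_{w\in\mathcal W}\big|\|w_{F\setminus E}\|_1-\alpha\|w_F\|_1\big|$$
by four times that of the sign process. So w.h.p. $\Xi\le\min\{\sqrt{K_N},\alpha/(2\epsilon_N)\}$. On this event, every $w\in U^\perp$ satisfies
$$\alpha\|w_F\|_1\le\|w_{F\setminus E}\|_1+\tfrac\alpha2\|w\|_1+\sqrt{K_N}\,\|w_{F^c}\|_1.$$
For large $N$ this gives $\|w_E\|_1\le K_N\|w_{E^c}\|_1$.

The functional $w_{E^c}\mapsto-\langle r,w_E\rangle$ is thus well defined and has norm at most $K_N\|r\|_\infty$. By Hahn–Banach, it is represented by a vector with at most this $\ell_\infty$ norm. Together with $r$, that vector is orthogonal to $U^\perp$, and so lies in $U$. ∎

### 4.4 The threshold

*Proof of Proposition 1.* We use only one label coordinate. Let $S$ consist of the $m$ tokens with the largest $\xi_i$, and define $\theta$ by $\mathbb P(\xi\ge\theta)=p$. For fixed $\epsilon>0$, w.h.p.
$$\{i:\xi_i\ge\theta+\epsilon\}\subset S\subset\{i:\xi_i\ge\theta-\epsilon\}.$$

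Let $\tau$ attain the minimum in (1). Put $W_0=Z-\tau$ if $\xi\ge\theta$ and $W_0=(Z-\tau)_+$ otherwise, and let $Y_0=Z-W_0$. Optimality of $\tau$ gives $\mathbb EW_0=\mathbb EY_0=0$. Since $(Y_0-\tau)W_0=0$, we also have $\mathbb EY_0W_0=0$. Hence
$$\mathbb EZW_0=\mathbb EW_0^2=\Delta(p),\qquad\mathbb EZY_0=\mathbb EY_0^2=1-\Delta(p).\tag{5}$$

Suppose $\Delta(p)<\delta$. By (5), $Y_0$ satisfies (4). We can therefore approximate it in $L^2$ by a $\delta$-admissible function $Y=b-\chi(\xi)\phi(u)$, where $b=\mathbb E\chi\phi$. Here $\phi$ approximates $(\tau-u)_+$ and is bounded below by some $c_0>0$. The cutoff $\chi\in[0,1]$ is one below $\theta-2\epsilon$ and zero above $\theta-\epsilon$. Since $p\le\Delta(p)<\delta$, we can take $\epsilon$ small enough that Lemma 5 applies to $E=\{i:\xi_i\ge\theta-2\epsilon\}$.

Take $y^0$ from Lemma 4. W.h.p. the vector $y^0-b\mathbf1$ is zero on $S$, nonpositive on $E$, and at most $-c_0$ outside $E$. It is also within $\epsilon_N$ of some $y\in V$ in $\ell_\infty$, for a deterministic positive $\epsilon_N\to0$.

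Apply Lemma 5 with $K_N=\epsilon_N^{-1/2}$ to the vector equal to $-y_i$ on $S$ and to $-2\epsilon_N$ on $E\setminus S$. Adding its extension to $y$ moves each coordinate by at most $2\sqrt{\epsilon_N}$. The result is zero on $S$ and negative elsewhere. Lemma 5 also shows that $V\to\mathbb R^S$ is onto. So $S$ is specifiable.

Now suppose $\Delta(p)>\delta$. By (5), $W_0$ satisfies (4) with $1-\delta$ in place of $\delta$. Approximate it by a $(1-\delta)$-admissible function
$$W=\chi(\xi)\phi_1(u)+(1-\chi(\xi))\phi_0(u).$$
Here $\phi_0\ge c_0>0$, the cutoff $\chi$ vanishes below $\theta+\epsilon$, and a small constant added to $\phi_1$ makes the mean zero. Lemma 4 for $V^\perp$ gives, w.h.p., some $w\in V^\perp$ that is positive wherever $\xi_i\le\theta+\epsilon$. It is then positive outside $S$, so $S$ is not specifiable. ∎

*Proof of Proposition 2.* Use the same $W$, but only the $\ell_2$ conclusion of Lemma 4. W.h.p. some $w\in V^\perp$ is positive at all but $o(N)$ of the tokens with $\xi_i\le\theta+\epsilon$. The remaining tokens have density strictly below $p$. Thus $w$ has at most $m$ nonpositive coordinates, and any set of $m$ tokens containing them is not specifiable. ∎

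## 5 Optimal Matrices at the Critical Coherence

**Problem statement:** What is the largest threshold of a balanced sequence with coherence $O(1/\log N)$?

We show that neither restriction costs anything.

**Proposition 3.** *For every $\delta\in(0,1)$ there is a balanced sequence with $d/N\to\delta$ and $\mu\le1/\log N$ for all large $N$, whose threshold is $\delta/(2-\delta)$. For $p>\delta/(2-\delta)$, a random set is w.h.p. not specifiable under any sequence of matrices with $d/N\to\delta$.*

The second assertion follows from two classical facts about the cyclic polytope $C(n,D)$, the convex hull of the points $(i,i^2,\dots,i^D)$ for $i\in[n]$.

- No $D$-dimensional polytope with at most $n$ vertices has more faces of any given dimension than $C(n,D)$ [26].
- The proper faces of $C(n,D)$ are simplices. A set $S\subset[n]$ spans one exactly when $|S|+\mathrm{odd}(S)\le D$ [27]. Here $\mathrm{odd}(S)$ counts the maximal runs of consecutive elements of $S$ that have odd length and contain neither $1$ nor $n$.

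*Proof.* We may include each token in $S$ independently with probability $m/N$, provided that our error probabilities are $o(1/N)$. This is because $|S|=m$ then has probability at least $1/(N+1)$.

On an interval of $n$ tokens, the mean of $(|S|+\mathrm{odd}(S))/n$ tends to
$$p+\sum_{j\text{ odd}}(1-p)^2p^j=\frac{2p}{1+p}.\tag{6}$$
One token changes $|S|+\mathrm{odd}(S)$ by at most three, so a deviation of order $n$ has probability $e^{-cn}$. The value (6) equals $\delta$ when $p=\delta/(2-\delta)$.

**Upper bound.** Enlarging $V$ preserves specifiable sets, so we may assume that the rows of $A$ affinely span $\mathbb R^d$. By Lemma 1, distinct specifiable sets of size $m$ give distinct $(m-1)$-dimensional faces of their convex hull. The two facts above and (6) show that there are $o\big(\binom Nm\big)$ such faces when $p>\delta/(2-\delta)$.

**Nearly orthogonal blocks.** Put $n=\lceil\log^4N\rceil$ and $h=\lfloor\delta n\rfloor$. Split the tokens into intervals $B_1,\dots,B_\ell$ of sizes $n$ or $n+1$.

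Given orthogonal subspaces $E_+,E_-\subset\mathbb R^{B_t}$ of dimension at most two, there is an $h$-dimensional subspace $H_t\subset\mathbb R^{B_t}$ with $E_+\subset H_t\perp E_-$ whose projection satisfies, entrywise,
$$P_{H_t}=\delta I+(1-\delta)P_{E_+}-\delta P_{E_-}+O\big(\sqrt{\log n/n}\big).\tag{7}$$
To see this, add to $E_+$ a uniformly random subspace of $(E_++E_-)^\perp$ of the required dimension. The squared length of the projection of a fixed unit vector is within $O(\sqrt{\log n/n})$ of its mean with probability $1-n^{-3}$. Polarization and a union bound give (7).

In each block, choose a set $R_t$ of size
$$k=\Big\lceil\frac{3(1-\delta)}{2\delta}\log N\Big\rceil.$$
Take $E_+=\mathrm{span}(\mathbf1_{B_t},\mathbf1_{R_t})$ and $E_-=0$. The entries of $P_{E_+}$ are at most $1/k$. By (7), the space $V_0=\bigoplus_tH_t$ is balanced and has coherence at most $(2/3+o(1))/\log N$. It contains $\mathbf1$.

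**Linking the blocks.** Complete $\mathbf1_{R_t}$ to a basis of $H_t$ with vectors $u_{t,0},\dots,u_{t,h-2}$. Let $c_{t,a}$ equal $j^a$ at the $j$th token of $B_t$ and zero outside $B_t$, and put $c_{\ell+1,a}=0$. Let $s_1,\dots,s_\ell$ cycle through the signed coordinate vectors $\pm e_i$, $i\in B_1$. For $\epsilon>0$, define
$$V_\epsilon=\mathrm{span}\big\{\mathbf1_{R_t}+\epsilon s_t,\ \ u_{t,a}+\epsilon c_{t+1,a}\ :\ 1\le t\le\ell,\ 0\le a\le h-2\big\}.$$

For fixed $N$, the projection onto $V_\epsilon$ tends to that onto $V_0$ as $\epsilon\to0$. In particular, $V_\epsilon$ contains a vector $v$ tending to $\mathbf1$. For small enough $\epsilon=\epsilon(N)$, the space $V=\mathrm{diag}(v)^{-1}V_\epsilon$ contains $\mathbf1$, is balanced, and has $\mu\le1/\log N$. It comes from an OPM with $d=\ell h-1\sim\delta N$ columns. Positive rescaling preserves signs, so it suffices to check condition (2) of Lemma 1 for $V_\epsilon$.

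**The avalanche.** Let $p<\delta/(2-\delta)$. Then $\log\frac1{1-p}\le\frac p{1-p}<\frac\delta{2(1-\delta)}$, so $S$ misses a given $R_t$ with probability at least $cN^{-3/4}$. Each signed coordinate vector occurs as $s_t$ for at least $cN/n^2$ blocks. Together with (6), this shows that the following events hold with probability $1-o(1/N)$.

- Every $\pm e_i$ with $i\in B_1$ equals $s_t$ for some $t$ with $R_t\cap S=\emptyset$.
- Every $S\cap B_t$ spans a proper face of $C(|B_t|,h-2)$.

Assume both, and let $w\in V_\epsilon^\perp$ be nonnegative outside $S$. If $R_t\cap S=\emptyset$, then
$$\epsilon\langle s_t,w\rangle=-\langle\mathbf1_{R_t},w\rangle\le0.$$
Both signs occur for every coordinate of $B_1$, so $w$ vanishes on $B_1$.

If $w$ vanishes on $B_t$, then $\langle c_{t+1,a},w\rangle=0$ for every $a$. The restriction of $w$ to $B_{t+1}$ is therefore an affine dependence among the vertices of a cyclic polytope, and it is nonnegative outside a face. Pairing it with a supporting functional shows that it vanishes outside the face. The face is a simplex, so it vanishes there too. By induction $w=0$, and $S$ is specifiable. ∎

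The same construction shows that a few extra columns can change the threshold completely.

**Corollary 1.** *For every $\delta\in(0,1)$ there is a balanced sequence with $d/N\to\delta$ and $\mu=O(\log N/\sqrt N)$ whose threshold changes from $p_G(\delta)$ to $\delta/(2-\delta)$ when $o(d)$ suitable columns are appended.*

*Proof.* Use $\ell=\lceil\log N\rceil$ blocks of nearly equal size, with $E_+=\mathrm{span}(\mathbf1_{B_t})$ and $E_-=0$. Link them as above, with the unperturbed vector $\mathbf1_{B_t}$ in place of $\mathbf1_{R_t}+\epsilon s_t$. Equation (7) and Proposition 1 give the coherence and the first threshold. Appending the coordinate vectors of $B_1$ forces $w$ to vanish on $B_1$, which starts the avalanche. ∎

At the critical coherence, a matrix can also be much worse than a random one.

**Proposition 4.** *For all $\delta,p\in(0,1)$ there is a balanced sequence with $d/N\to\delta$ and $\mu=O(1/\log N)$ for which a random set of density $p$ is w.h.p. not specifiable.*

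*Proof.* Use blocks of the sizes in Proposition 3, and put $k=\lfloor\log N/(2\log(1/p))\rfloor$. Let $w_t\in\mathbb R^{B_t}$ have $k$ entries equal to $1$, $k$ entries equal to $-1$, and all others zero. Apply (7) with $E_+=\mathrm{span}(\mathbf1_{B_t})$ and $E_-=\mathrm{span}(w_t)$. Then $V=\bigoplus_tH_t$ is balanced and has coherence $O(1/k)$.

With independent sampling, $S$ contains the negative entries of a given $w_t$ with probability $N^{-1/2+o(1)}$. This happens in some block with probability $1-o(1/N)$, and Lemma 1 applies. ∎

## 6 Comparison with Experiments

The table compares our two thresholds with the linear-programming experiments of [2]. Those experiments report roughly the largest $m$ for which the success probability is near one. We would expect this to lie slightly below the asymptotic threshold.

| Model | $N$ | $d$ | Observed in [2] | $Np_G(d/N)$ | Optimum $d/(2-d/N)$ |
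|---|---|---|---|---|---|
| GPT-2 | 50257 | 768 | 95 | 104 | 387 |
| TinyLlama | 32000 | 2048 | 400 | 420 | 1058 |
| Llama2-7B | 32000 | 4096 | 1070 | 1090 | 2188 |

The trained matrices follow the Gaussian value closely. We have not tested whether they are balanced or have small coherence, so the table does not establish that Proposition 1 is the reason.

## 7 Conclusions

For balanced output matrices of proportional width, coherence $o(1/\log N)$ fixes the number of random tokens whose probabilities can be set, to leading order. Training that stays within this class can neither raise nor lower it. Coherence $1/\log N$ already allows the best value of any matrix.

Like the sign-rank bound of [2], our optimal matrices rely on exact arithmetic and may need very large embeddings. It remains open how much of their advantage survives at limited precision.

## References

1. Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.
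2. R. Basri, D. Jacobs. The softmax bottleneck does not limit the probabilities of the most likely tokens. 2026.
3. A. Grivas, N. Bogoychev, A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. ACL, 2022.
4. Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844.
5. N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448.
6. K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
7. A. Vershik, P. Sporyshev. Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. Selecta Math. Soviet., 1992.
8. D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 2009.
9. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.
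10. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.
11. H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, D. Donoho. Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices. PNAS, 2013.
12. R. Dudeja, S. Sen, Y. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
13. N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
14. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
15. E. Candès, Y. Plan. Near-ideal model selection by $\ell_1$ minimization. Ann. Statist., 2009.
16. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
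17. J. Ma, L. Ping. Orthogonal AMP. IEEE Access, 2017.
18. A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.
19. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.
20. I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge, 2012.
21. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.
22. S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. IEEE Trans. Inf. Theory, 2011.
23. F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. Phys. Rev. X, 2012.
24. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
25. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
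26. P. McMullen. The maximum numbers of faces of a convex polytope. Mathematika, 1970.
27. G. Shephard. A theorem on cyclic polytopes. Israel J. Math., 1968.
28. L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

## Appendix A: Proof of Lemma 3

Notation not in Lemma 3 is local to this appendix. Constants in $O(\cdot)$ may depend on $k,T,K$.

A family of random variables is **negligible** if its $L^2$ norms tend to zero uniformly over all indices and deterministic unit vectors involved. By (2), a variable with negligible gradient differs negligibly from its mean. A deterministic matrix is **thin** if its operator norm is $O(1)$ and all its rows and columns have Euclidean norm $o(1)$. Sums and products of thin matrices are thin.

We will need to pass from single coordinates to their maximum.

**Lemma 6.** *If $v$ is a Lipschitz vector function of $\omega$ with negligible coordinates and $\|\nabla v\|_{HS}=O(1)$, then $\|v\|_\infty$ is negligible.*

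*Proof.* Fix $\epsilon>0$ and put $F_j=(|v_j|-\epsilon)_+$. Then $\mathbb P(F_j>0)\le\pi_N$ for some $\pi_N\to0$. Jensen's inequality and the logarithmic Sobolev inequality [28] give
$$\mathbb EF_j^2\,\log(1/\pi_N)\le\mathrm{Ent}(F_j^2)\le2\,\mathbb E|\nabla v_j|^2.$$
Hence $\sum_j\mathbb EF_j^2\to0$, and $\mathbb E\|v\|_\infty^2\le2\epsilon^2+o(1)$. ∎

### A.1 The iteration

We modify the iteration $z^{t+1}=\Psi h_t(x)$ in two ways. We subtract its mean linear response, and we whiten its output exactly. We will show that both corrections are negligible at every token.

Let $\omega=(\xi,\zeta^0,\dots,\zeta^T)$, with $\zeta^t\in\mathbb R^N$. Applying $h_t$ to each token, define
$$w^t=h_t(x)-\mathbb Eh_t(x)-\sum_{s=1}^t\Lambda_{ts}z^s,$$
$$g^t=M_tw^t-\sum_{s<t}H_{ts}g^s+E_t\zeta^t,\qquad z^{t+1}=\Psi g^t.$$
The deterministic matrices $\Lambda_{ts}$ are chosen below. With $\Sigma_t=\mathrm{Cov}(w^t)$, the others are
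$$M_t=\min(1,\Sigma_t^{-1/2}),\qquad H_{ts}=\mathrm{Cov}(M_tw^t,g^s),\qquad E_t=\Big((I-\Sigma_t)_++\sum_{s<t}H_{ts}H_{ts}^\top\Big)^{1/2},$$
where functions of symmetric matrices act on eigenvalues.

By induction, $\mathrm{Cov}(g^s,g^t)=1_{s=t}I$, and these three matrices have norm at most one. Indeed, the first two terms of $g^t$ together have covariance $\min(1,\Sigma_t)-\sum_sH_{ts}H_{ts}^\top$, and the last term supplies the rest of $I$.

Stacking over time, we have $g=\mathcal Mw+\mathcal N\zeta$ and $z=\mathcal Kw+\mathcal K'\zeta$, with deterministic block triangular matrices. The blocks of $\mathcal M$ and $\mathcal N$ have norm at most $2^T$, and $\mathcal K_{t+1,s}=\Psi\mathcal M_{ts}$.

Let $D_{ts}=\mathrm{diag}_i(\partial_{z_s}h_t(x_i))$, and let $D^\xi$ contain the corresponding derivatives in $\xi$. Put
$$X=D-\Lambda,\qquad G=(I-\mathcal KX)^{-1},\qquad B=G\mathcal K.$$
The inverse exists because $\mathcal KX$ is strictly block triangular. We choose
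$$\Lambda_{ts}=\mathbb E(DG)_{ts}.$$
The right side involves only objects defined before $w^t$. Since $G=I+\mathcal KXG$, induction on the block row gives
$$\mathbb EG=I,\qquad\mathbb E[XG]=0,\qquad\mathbb EB=\mathcal K.\tag{8}$$
Differentiating the iteration gives
$$dz=BD^\xi d\xi+G\mathcal K'd\zeta,\qquad dw=(I+XB)D^\xi d\xi+XG\mathcal K'd\zeta.\tag{9}$$

To prove conclusion (1), put $K_0=K2^{T+1}$ and $K_1=2K_0^5$. Suppose that $\|G_{rs}\|\le K_1^{r-s}$ for $r\le t$. Then $\|X_{rs}\|\le2K_0^2K_1^{r-s}$ for $r\le t$. For $s\le t$, the identity
$$G_{t+1,s}=\sum_{s\le r'\le r\le t}\mathcal K_{t+1,r}X_{rr'}G_{r's}$$
then gives $\|G_{t+1,s}\|\le K_1^{t+1-s}$. These bounds and (9) prove (1).

### A.2 Derivatives

Let $J=\partial x/\partial\omega$. For a direction $\alpha$, let $(J\alpha)_j$ be the part of $J\alpha$ belonging to token $j$. Write $D_\alpha=\partial_\alpha D$ and
$$Q(\alpha,\beta)^s_j=\nabla^2h_s(x_j)\big[(J\alpha)_j,(J\beta)_j\big].$$
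Differentiating once more gives
$$\partial_\alpha G=BD_\alpha G,\qquad\partial_\alpha B=BD_\alpha B,\qquad\partial_\alpha(XB)=(I+XB)D_\alpha B,\tag{10}$$
$$\partial_\alpha\partial_\beta z=BQ(\alpha,\beta),\qquad\partial_\alpha\partial_\beta w=(I+XB)Q(\alpha,\beta).\tag{11}$$

The matrix $D_\alpha$ acts separately on each token, with norm $O(|(J\alpha)_j|)$ at token $j$. Therefore
$$|a^\top D_\alpha b|=O\big(|\alpha|\min\{|a|\,\|b\|_\infty,\ \|a\|_\infty|b|\}\big).\tag{12}$$
For the same reason, the maps sending $\alpha$ to $D_\alpha b$, $D_\alpha^\top b$ and $Q(\alpha,b)$ have Hilbert–Schmidt norm $O(|b|)$.

For a coordinate $F$ of $x$, and an independent copy $\omega'$ of $\omega$, set
$$\Gamma_F=\int_0^1\mathbb E_{\omega'}\nabla F\big(\rho\omega+\sqrt{1-\rho^2}\,\omega'\big)\,d\rho.$$
Then $|\Gamma_F|=O(1)$. Since $F$ is centered, the Gaussian covariance identity [19, 20] states that
$$\mathbb E[FW]=\mathbb E\langle\Gamma_F,\nabla W\rangle\tag{13}$$
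whenever $W$ and $\nabla W$ are square integrable. We write $\Gamma_{i,a}$ when $F=x_{i,a}$.

### A.3 The induction

We prove the following statement for $t=0,\dots,T+1$.

> The entries of $B_{rs}$ are negligible for $r\le t$, and $\mathcal M_{rs}-1_{r=s}I$ is thin for $r<t$.

It is vacuous for $t=0$. Assume it for $t$. In Steps 1–4 all objects are restricted to times at most $t$. By (10), each row and each column of $B$ has a derivative of bounded Hilbert–Schmidt norm. Lemma 6 shows that each has negligible $\ell_\infty$ norm.

**Step 1: each token is asymptotically Gaussian.** By (11), the Hessian of a coordinate $F$ of $x$ is $\langle b,Q(\cdot,\cdot)\rangle$, where $b$ is a row of $B$ or zero. Its operator norm is $O(\|b\|_\infty)$, which is negligible. Its Hilbert–Schmidt norm is $O(|b|)=O(1)$. By Jensen's inequality, $\nabla\Gamma_F$ has the same two properties.

For coordinates $F,F'$ of $x$, the variable $\langle\nabla F',\Gamma_F\rangle$ thus has negligible gradient. Its mean is $\mathbb E[FF']=1_{F=F'}+o(1)$, because $\mathrm{Cov}(z^r,z^s)=1_{r=s}\Psi\Psi^\top$ and $\mathrm{Cov}(z,\xi)=\mathbb E[BD^\xi]$.

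The derivative of $J\Gamma_F$ is $\alpha\mapsto BQ(\alpha,\Gamma_F)+J\,\partial_\alpha\Gamma_F$, with the first term placed in the $z$ coordinates. It has bounded Hilbert–Schmidt norm. Writing $e_F$ for the coordinate vector of $F$, Lemma 6 shows that
$$\|J\Gamma_F-e_F\|_\infty\ \text{is negligible.}\tag{14}$$

Let $\varphi$ be a smooth Lipschitz function on $\mathbb R^{k+t}$ with Gaussian mean zero. Define
$$\Phi(u)=\int_0^1\mathbb E\nabla\varphi\big(\rho u+\sqrt{1-\rho^2}\,Z\big)\,d\rho,$$
where $Z$ is standard Gaussian in $\mathbb R^{k+t}$. This solves Stein's equation $\varphi(u)=\langle u,\Phi(u)\rangle-\mathrm{div}\,\Phi(u)$. Both $\Phi$ and $\nabla\Phi$ are bounded by the Lipschitz constant of $\varphi$, and $\Phi$ has the same Gaussian mean as $\nabla\varphi$.

Let $W$ have Lipschitz constant and $L^2$ norm $O(1)$. Apply (13) to $x_{i,a}$ and $\Phi_a(x_i)W$, and sum over $a$. By (14), the terms containing $\nabla\Phi$ cancel the divergence up to $o(1)$. This leaves
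$$\mathbb E[\varphi(x_i)W]=\sum_a\mathbb E\big[\Phi_a(x_i)\langle\Gamma_{i,a},\nabla W\rangle\big]+o(1).\tag{15}$$
Taking $W=1$ proves conclusion (3) up to time $t$. If $t=T+1$, we stop here.

**Step 2: the linear correction is negligible.** Let $b$ be a deterministic unit vector. By (10) and (12), each coordinate of $Gb$ has negligible gradient. Step 1 gives $\mathbb E\,\partial_{z_s}h_r(x_i)=o(1)$. Hence
$$(\Lambda b)_{r,i}=\sum_s\mathbb E\big[\partial_{z_s}h_r(x_i)\,(Gb)_{s,i}\big]=o(1).$$
So the rows of $\Lambda$ have norm $o(1)$, and the coordinates of $\Lambda z$ are negligible. Step 1 also gives $\mathbb Eh_r(x_i)=o(1)$. Therefore $w_i^r-h_r(x_i)$ is negligible for $r\le t$.

**Step 3: $\mathrm{Cov}(w^r,w^s)-1_{r=s}I$ is thin for $r,s\le t$.** Its operator norm is bounded by (2). Its diagonal entries are $o(1)$ by Steps 1 and 2, since the $x_i$ have bounded moments.

For the off-diagonal part of row $i$, take a deterministic unit vector $b$ with $b_i=0$, and put $W=\langle b,w^s\rangle$. It suffices to prove that $\mathbb E[h_r(x_i)W]=o(1)$.

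Put $v^\top=b^\top(I+XB)_{s,\cdot}$, and let $v_i$ be its part at token $i$. By (8) and $b_i=0$, we have $\mathbb Ev_i=0$. By (10), $\partial_\alpha v^\top=v^\top D_\alpha B$. Equation (12) and the bound on the columns of $B$ show that $v_i$ is negligible.

By (11), the derivative of $\langle\Gamma_{i,a},\nabla W\rangle$ in a unit direction $\alpha$ is
$$\langle\partial_\alpha\Gamma_{i,a},\nabla W\rangle+\langle v,Q(\alpha,\Gamma_{i,a})\rangle=O\Big(\|\nabla\Gamma_{i,a}\|+|v_i|+\max_{j\ne i}|(J\Gamma_{i,a})_j|\Big).$$
This bound is negligible, using (14) for its last term. In (15) we may therefore replace $\langle\Gamma_{i,a},\nabla W\rangle$ by its mean. With $\varphi=h_r$, we obtain
$$\mathbb E[h_r(x_i)W]=\sum_a\mathbb E[\Phi_a(x_i)]\;\mathbb E[x_{i,a}W]+o(1).$$
Both factors are bounded. For a $z$ coordinate, the first is $o(1)$, because $\partial_ah_r$ has Gaussian mean zero. For a $\xi$ coordinate, the second equals $\mathbb E[\partial W/\partial\xi_{i,a}]$, which is $O(\mathbb E|v_i|)=o(1)$ by (9). This bounds the rows. Exchanging $r$ and $s$ bounds the columns.

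**Step 4: the whitening is negligible.** Since $(M_t-I)^2\preceq(\Sigma_t-I)^2$, the symmetric matrix $M_t-I$ is thin. The same argument applies to $(I-\Sigma_t)_+$.

By (8) and (9), $\mathrm{Cov}(w,\zeta)=\mathbb E[XG]\mathcal K'=0$. Thus, for $s<t$,
$$H_{ts}=M_t\sum_{r\le s}\mathrm{Cov}(w^t,w^r)\mathcal M_{sr}^\top$$
is thin. It follows that $\mathcal M_{ts}-1_{t=s}I$ and $E_t^2$ are thin. In particular, the rows of $E_t$ have norm $o(1)$. So $g_i^t-w_i^t$ is negligible, and Step 2 gives conclusion (2) at time $t$.

**Step 5: the next block row of $B$.** By (8), $\mathbb EB_{t+1,s}=\Psi\mathcal M_{ts}$. Its entries are $o(1)$, because those of $\Psi$ are and because $\mathcal M_{ts}-1_{t=s}I$ has small columns.

By (10), the derivative of an entry of $B_{t+1,s}$ is $a^\top D_\alpha b$, where $a$ is a row and $b$ is a column of $B$. By triangularity, only the part of $b$ at times at most $t$ contributes. That part has negligible $\ell_\infty$ norm, so (12) shows that the entry has negligible gradient. The entry is therefore negligible, which completes the induction and proves Lemma 3. ∎
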